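# How Slowly Can SCVB0 Update Its Topic Totals? A Sharp Threshold for Proportional Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCVB0 algorithm for latent Dirichlet allocation keeps running averages of document-topic counts, word-topic counts and topic totals, with one step size shared by the last two. We determine how far its convergence guarantee extends when the totals have their own step size. We assume independently sampled tokens and decreasing step sizes that are asymptotically proportional and satisfy standard summability conditions. The algorithm then converges to the stationary set of the MAP objective on every corpus, provided that the memory of the totals is at most the document memory plus the word memory. This threshold is exact. Beyond it, for any number of topics $K\ge2$ and any positive smoothing parameters, the algorithm almost surely fails to converge on every corpus of sufficiently long, equal-length documents with nearly uniform word frequencies, whenever the initial state has a density. Sufficiently slow totals also prevent convergence to the MAP estimate on long documents from any strictly positive, full-rank topic model.

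## 1 Introduction

Latent Dirichlet allocation (LDA) [4] is often fitted to corpora that are too large for batch methods. The stochastic collapsed algorithm SCVB0 of Foulds et al. [7] is a particularly simple alternative. It scores each topic for a token by multiplying a document-topic count by a word-topic count and dividing by the topic's total count. Each of the three counts is then moved a small step toward the new observation.

Of these statistics, the totals look the least delicate. They are large numbers, and a single token barely changes them. Every update also needs them, so they are the natural statistic to neglect in a parallel system. For example, the sampler of Zheng et al. [18] keeps the word-topic counts exact and lets the totals go stale. The convergence argument of Foulds et al. suggests a similar freedom. Their algorithm ties the totals to the word-topic counts, but their proof is written with a step size for each statistic and never invokes the tie.

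In this work we find out how much freedom there is. Define the *memory* of a running average as the reciprocal of its expected step size per sampled token. For asymptotically proportional step sizes, the condition for convergence on all corpora is

$$
\text{memory of the totals}\;\le\;\text{document memory}+\text{word memory}.
$$

In particular, if the document and word statistics move at equal speeds, the totals can move at half that speed, and no slower. The cause of failure is simple. When a topic gains tokens, both factors in its numerator grow, and the denominator has to cancel one of the two gains. If it responds too late, the gain feeds on itself.

Our lower bound uses long documents with nearly uniform word frequencies, so large counts give no protection. The matching convergence theorem is global and includes the case of equality. It needs a new Lyapunov function, because the one in [7] is not monotone once the tie is removed.

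## 2 Background

A corpus has $D$ documents over $W$ words. Word $w$ occurs $n_{jw}$ times in document $j$, the document has length $C_j\ge1$, and $C=\sum_jC_j$. There are $K$ topics, and $\alpha,\eta>0$ are smoothing parameters. A dot in a subscript denotes a sum. Distances between arrays are measured in the entrywise maximum norm.

The parameters $\theta_{jk},\phi_{wk}>0$ satisfy $\sum_k\theta_{jk}=1$ and $\sum_w\phi_{wk}=1$. With $p_{jw}=\sum_k\theta_{jk}\phi_{wk}$, the MAP objective for Dirichlet parameters $\alpha+1$ and $\eta+1$ is

$$
F(\theta,\phi)=\sum_{jw}n_{jw}\log p_{jw}+\Gamma(\theta,\phi),\qquad 
\Gamma=\alpha\sum_{jk}\log\theta_{jk}+\eta\sum_{wk}\log\phi_{wk}.
$$

Its stationary points are the solutions of

$$
C_j+K\alpha=\frac{\alpha}{\theta_{jk}}+\sum_w\frac{n_{jw}\phi_{wk}}{p_{jw}},\qquad
Z_k=\frac{\eta}{\phi_{wk}}+\sum_j\frac{n_{jw}\theta_{jk}}{p_{jw}},\tag{1}
$$

where the $Z_k$ are Lagrange multipliers.

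### 2.1 The SCVB0 statistics

We absorb the smoothing into the statistics of [7] by writing

$$
A_{jk}=N^\Theta_{jk}+\alpha,\qquad B_{wk}=N^\Phi_{wk}+\eta,\qquad Z_k=N^Z_k+W\eta .
$$

A *state* is a triple $x=(A,B,Z)$ with positive entries. It determines the responsibilities

$$
\gamma_{jwk}(x)=\frac{A_{jk}B_{wk}/Z_k}{\sum_lA_{jl}B_{wl}/Z_l}.\tag{2}
$$

In the other direction, an array $\zeta$ of responsibilities determines the counts

$$
\hat A_{jk}(\zeta)=\alpha+\sum_wn_{jw}\zeta_{jwk},\quad
\hat B_{wk}(\zeta)=\eta+\sum_jn_{jw}\zeta_{jwk},\quad
\hat Z_k(\zeta)=W\eta+\sum_{jw}n_{jw}\zeta_{jwk}.
$$

Alternating these two maps is the EM algorithm of Asuncion et al. [2]. Let $\mathcal S$ be its set of fixed states. By (1), the substitution $A_{jk}=(C_j+K\alpha)\theta_{jk}$, $B_{wk}=Z_k\phi_{wk}$ identifies $\mathcal S$ with the set of stationary points of $F$.

## 3 Untied SCVB0

We give every document, every word and the vector of totals a step size of its own. Tokens are sampled independently, as the unbiasedness assumption in the analysis of [7] requires.

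> **Algorithm 1: Untied SCVB0**
>
> Start from a state $x_0$. For $t=0,1,2,\dots$:
>
> - Draw $(j,w)$ with probability $n_{jw}/C$, and compute $\gamma=\gamma_{jw}(x_t)$.
> - $A_j:=(1-\rho^\Theta_{j,t})A_j+\rho^\Theta_{j,t}(\alpha+C_j\gamma)$.
> - $B_v:=(1-\rho^\Phi_{v,t})B_v+\rho^\Phi_{v,t}(\eta+C[v=w]\gamma)$ for every word $v$.
> - $Z:=(1-\rho_t)Z+\rho_t(W\eta+C\gamma)$.

**Step-size assumptions.** Throughout, the step sizes are deterministic and lie in $(0,1)$. They satisfy

$$
\sum_t\rho_t=\infty,\qquad \sum_te^{-\varepsilon/\rho_t}<\infty\quad\text{for every }\varepsilon>0,\tag{3}
$$

and the following *relative speeds* exist in $(0,\infty)$:

$$
a_j=\lim_t\frac{C_j}{C}\cdot\frac{\rho^\Theta_{j,t}}{\rho_t},\qquad b_w=\lim_t\frac{\rho^\Phi_{w,t}}{\rho_t}.
$$

The factor $C_j/C$ is the probability that document $j$ is updated. Thus $1/a_j$ and $1/b_w$ are the document and word memories, in units of the memory of the totals. Schedules $s/(\tau+t)^\kappa$ with a common exponent $0<\kappa\le1$ qualify. The original algorithm has $b_w=1$ and $Z=\sum_wB_w$.

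The second condition in (3) is stronger than the condition $\rho_t\to0$ in [7]. Some strengthening is needed for almost sure convergence, even with the tie. Take $\rho^\Phi_{w,t}=1/\log(t+3)$ and a word with $0<n_{\cdot w}<C$. For small $c>0$, the second Borel–Cantelli lemma gives infinitely many times $t$ after which this word is missed for $\lceil c\log t\rceil$ steps. Each such run multiplies $\sum_kN^\Phi_{wk}$ by $e^{-c}+o(1)$. This sum therefore cannot converge to $n_{\cdot w}$, its value on $\mathcal S$.

Averaging the updates over the sampled token gives the differential equation

$$
\dot A_{jk}=a_j\big(\hat A_{jk}(\gamma)-A_{jk}\big),\quad
\dot B_{wk}=b_w\big(\hat B_{wk}(\gamma)-B_{wk}\big),\quad
\dot Z_k=\hat Z_k(\gamma)-Z_k,\tag{4}
$$

with $\gamma=\gamma(x)$. Its equilibria form the set $\mathcal S$, whatever the speeds.

## 4 An Alternative Perspective: Descent–Ascent

Up to sign and an additive constant, the Lyapunov function proposed in Appendix B of [7] is

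$$
L=\sum_{jw}n_{jw}\log\sum_k\frac{A_{jk}B_{wk}}{Z_k}
+\sum_{jk}(\alpha\log A_{jk}-A_{jk})+\sum_{wk}(\eta\log B_{wk}-B_{wk})-\sum_k(W\eta\log Z_k-Z_k).
$$

Differentiating shows that (4) can be written as

$$
\dot A_{jk}=a_jA_{jk}\frac{\partial L}{\partial A_{jk}},\qquad 
\dot B_{wk}=b_wB_{wk}\frac{\partial L}{\partial B_{wk}},\qquad 
\dot Z_k=-Z_k\frac{\partial L}{\partial Z_k}.
$$

So two of the statistics ascend $L$ while the third descends it, and

$$
\dot L=\sum_{jk}\frac{\dot A_{jk}^2}{a_jA_{jk}}+\sum_{wk}\frac{\dot B_{wk}^2}{b_wB_{wk}}-\sum_k\frac{\dot Z_k^2}{Z_k}.
$$

If $b_w=1$ and $Z=\sum_wB_w$, the second sum dominates the third by Cauchy–Schwarz. Hence $L$ is monotone for the original algorithm. Without the tie, monotonicity fails. Doubling $Z$ at an equilibrium leaves $\gamma$ unchanged, so that $\dot A=\dot B=0$ and $\dot L<0$.

## 5 Convergence Analysis

Convergence nevertheless survives well beyond the tied case.

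**Theorem 5.1.** *Consider any corpus, any $K$ and any $\alpha,\eta>0$, under the step-size assumptions. Suppose that*

$$
\frac1{a_j}+\frac1{b_w}\ge1\qquad\text{whenever }n_{jw}>0.\tag{5}
$$

*Then from every initial state, $\operatorname{dist}(x_t,\mathcal S)\to0$ almost surely.*

We use two results from Benaïm [3].

- **(B1)** (Propositions 4.1 and 4.4, Remark 4.5, Theorem 5.7.) Let $y_{t+1}=y_t+\rho_t(f(y_t)+U_t+e_t)$ be a bounded sequence. Suppose that $f$ is Lipschitz, the $U_t$ are bounded martingale differences, $e_t\to0$, and (3) holds. Then almost surely the limit set of $y_t$ is compact, invariant and internally chain transitive for the flow of $f$.
- **(B2)** (Proposition 6.4.) Let $\Omega$ be internally chain transitive. Suppose that a continuous function on $\Omega$ increases strictly along every nonconstant trajectory, and that its set of values at equilibria has empty interior. Then $\Omega$ consists of equilibria.

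*Proof.* For the analysis only, attach to each pair with $n_{jw}>0$ a running average of its responsibilities, with the same memory as the totals:

$$
\zeta_0=\gamma(x_0),\qquad \zeta_{t+1}=(1-\rho_t)\zeta_t+\rho_t\gamma(x_t).
$$

All updates are convex combinations, so $(x_t,\zeta_t)$ stays in a compact subset of the positive orthant. After cutting off the vector field outside a neighborhood of that set, (B1) applies to the system formed by (4) and $\dot\zeta=\gamma-\zeta$. Let $\Omega$ be the limit set. Each of its points lies on a trajectory that remains in $\Omega$ for all positive and negative times.

With $h(u)=u\log u-u$, define

$$
\Psi(\zeta)=\sum_{jk}h(\hat A_{jk}(\zeta))+\sum_{wk}h(\hat B_{wk}(\zeta))-\sum_kh(\hat Z_k(\zeta))-\sum_{jwk}n_{jw}h(\zeta_{jwk}).
$$

Up to a constant, this is the EM bound of Neal and Hinton [14] with the parameters maximized out. Its partial derivatives are

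$$
\frac{\partial\Psi}{\partial\zeta_{jwk}}=n_{jw}\log\frac{\hat A_{jk}(\zeta)\hat B_{wk}(\zeta)}{\hat Z_k(\zeta)\,\zeta_{jwk}}.\tag{6}
$$

In Appendix B we use (5) to construct a continuous function $\Lambda$ on $\Omega$ that increases strictly along nonconstant trajectories and equals $\Psi(\zeta)$ at equilibria.

At an equilibrium, (2) shows that (6) does not depend on $k$. Thus $\zeta$ is a critical point of the smooth function $\Psi$ on a product of open simplices. By Sard's theorem, the critical values have empty interior. Now (B2) shows that $\Omega$ consists of equilibria, so every limit point of $x_t$ lies in $\mathcal S$. ∎

The proof uses only equation (4), bounded martingale noise and the confinement of the iterates. It therefore also covers a sampling scheme raised in a footnote of [7], which estimates each word's counts from that word's tokens. Suppose that every word occurs, and update only the sampled row $B_w$, toward $\eta+n_{\cdot w}\gamma$. Equation (4) still holds, with an extra factor $n_{\cdot w}/C$ in $b_w$. If one step size is used for everything, then $a_j\le1$ and (5) holds. This variant therefore converges to $\mathcal S$, although its totals need not equal $\sum_wB_w$ along the way.

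## 6 Examples

We now show that (5) cannot be relaxed. In this section and Appendix A, we make the following assumptions in addition to those on step sizes:

- $K\ge2$, and all documents have the same length $\ell$.
- The speeds are $a_j=a$ and $b_w=b$.
- The initial state $(A,B,Z)$ has a density and is independent of the sampled tokens.

Some condition on the initial state is unavoidable, because topics that start out identical remain so.

### 6.1 Large-Scale Examples

**Theorem 6.1.** *Fix $D,W,K,\alpha,\eta$, and speeds with $1/a+1/b<1$. There are $\delta>0$ and $\ell_0$ with the following property. On every corpus with $\ell\ge\ell_0$ and $|n_{jw}/\ell-1/W|\le\delta$ for all $j,w$, almost surely*

$$
\limsup_t\operatorname{dist}(x_t,\mathcal S)\ge\delta\ell,
$$

*and $x_t$ does not converge.*

The constant $\delta$ is independent of $\ell$, so the error is a fixed fraction of the counts. The theorem includes arbitrarily long documents drawn from distinct topics, as long as those topics are close enough to uniform. With slower totals, the restriction to nearly uniform frequencies can be removed, at the price of a conclusion about global maximizers only.

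**Theorem 6.2.** *Fix $\alpha,\eta$ and positive parameters $(\theta^*,\phi^*)$ such that $P=\theta^*\phi^{*\top}$ has rank $K$. There is $c>0$ such that, for all speeds with $1/a+1/b<c$, there are $\delta>0$ and $\ell_0$ with the following property. On every corpus with $\ell\ge\ell_0$ and $\|n/\ell-P\|\le\delta$, the probability that $x_t$ converges to the state of a global maximizer of $F$ is zero.*

Parameters drawn from the LDA prior are almost surely positive and of full rank when $D,W\ge K$. A corpus drawn from them satisfies the last hypothesis with probability tending to one as $\ell\to\infty$.

Both proofs rest on three lemmas, which are proved in Appendix A. For a row-stochastic matrix $P$, let $M(P,x)$ be the Jacobian of (4) at $x$ with $n$ replaced by $P$. It does not involve $\alpha$ or $\eta$. For positive parameters, define the state $x^*(\theta,\phi)$ by

$$
A_{jk}=\theta_{jk},\qquad Z_k=\sum_j\theta_{jk},\qquad B_{wk}=Z_k\phi_{wk},
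$$

and put

$$
q_A=\sum_j\frac{\theta_{j2}^2}{\theta_{j1}}+Z_2,\qquad
q_B=\frac{Z_2^2}{Z_1}+Z_2\sum_w\frac{\phi_{w1}^2}{\phi_{w2}},\qquad
q_Z=\frac{Z_2^2}{Z_1}+Z_2.
$$

We call $\theta_{jk}\equiv1/K$, $\phi_{wk}\equiv1/W$ the *flat* parameters.

**Lemma 6.3 (instability).** *If $q_A/a+q_B/b<q_Z$, then $M(\theta\phi^\top,x^*(\theta,\phi))$ has a positive eigenvalue.*

**Lemma 6.4 (escape).** *Suppose that $M(P,x^*)$ has an eigenvalue with positive real part, for some state $x^*$. There is $\delta>0$, depending only on $P,x^*,a,b$, such that on every corpus with $\|n/\ell-P\|\le\delta$, almost surely $\|x_t/\ell-x^*\|>\delta$ infinitely often.*

**Lemma 6.5 (location).** *Fix $D,W,K,\alpha,\eta$, and take a sequence of corpora with $\ell\to\infty$ and $n/\ell\to P$.*

1. *If $P_{jw}\equiv1/W$, every sequence of stationary points of $F$ converges to the flat parameters.*
2. *If $P$ is as in Theorem 6.2, every limit point of a sequence of global maximizers lies in the compact set of positive parameters*
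$$
\mathcal K=\{(\theta,\phi):\ \theta\phi^\top=P,\ \ \Gamma(\theta,\phi)\ge\Gamma(\theta^*,\phi^*)\}.
$$

On $\mathcal S$ we have $Z_k=W\eta+\sum_j(A_{jk}-\alpha)$. So if stationary points converge to positive parameters $(\theta,\phi)$ as $\ell\to\infty$, their states divided by $\ell$ converge to $x^*(\theta,\phi)$.

*Proof of Theorem 6.1.* At the flat parameters, $q_A=q_B=q_Z=2D/K$. Lemma 6.3 therefore applies, and Lemma 6.4 supplies a radius $\delta'$ around the corresponding state $x^*$. By Lemma 6.5, we can choose $\ell_0$ and $\delta\le\delta'/2$ so that all of $\mathcal S/\ell$ lies within $\delta'/2$ of $x^*$. Then almost surely $\operatorname{dist}(x_t,\mathcal S)\ge\delta'\ell/2$ infinitely often. By (B1), a limit of $x_t$ would be an equilibrium, so no limit exists. ∎

*Proof of Theorem 6.2.* Let $c$ be the minimum of $q_Z/\max(q_A,q_B)$ over $\mathcal K$. If $1/a+1/b<c$, Lemmas 6.3 and 6.4 give a ball around each point of $x^*(\mathcal K)$. Finitely many of the corresponding open balls cover this compact set. By Lemma 6.5, we can choose $\ell_0$, and $\delta$ smaller than all their radii, so that they contain the rescaled state of every global maximizer. A run converging to such a state would eventually remain in one of these balls, which has probability zero. ∎

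### 6.2 A Small-Scale Example

The threshold is already visible on small corpora. Let $n_{jw}=\ell/W$ exactly. At a stationary point, differentiating $F$ in the direction that moves $\phi$ toward $1/W$ gives

$$
\frac\ell W\sum_{jw}\Big(\frac1{Wp_{jw}}-1\Big)+\eta\sum_{wk}\Big(\frac1{W\phi_{wk}}-1\Big)=0 .
$$

Both sums are nonnegative by the arithmetic–harmonic mean inequality, so $\phi\equiv1/W$. Then (1) gives $\theta\equiv1/K$. Hence $\mathcal S$ is a single point.

Fix a nonzero vector $f$ with $\sum_kf_k=0$. Multiply the equilibrium values of $A_{jk}$, $B_{wk}$ and $Z_k$ by $1+uf_k$, $1+vf_k$ and $1+zf_k$ respectively. With $\mu=\ell/(\ell+K\alpha)$ and $\nu=C/(C+KW\eta)$, the linearization of (4) is

$$
\dot u=a\big(\mu(u+v-z)-u\big),\quad \dot v=b\big(\nu(u+v-z)-v\big),\quad \dot z=\nu(u+v-z)-z .
$$

When $a=b$, the pair $(u+v,z)$ obeys a linear system with trace $a(\mu+\nu-1)-(1+\nu)$. If this is positive, Lemma 6.4 applies at the equilibrium divided by $\ell$.

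For instance, take 100 documents that each contain the same 100 words once. Let $K=10$, and use the values $\alpha=0.1$, $\eta=0.01$ from [7]. Then $\mu=100/101$ and $\nu=1000/1001$. With $a=b=2$ the algorithm converges almost surely, and with $a=b=2.03$ it almost surely does not.

## 7 Discussion / Related Work

The closest earlier result is the convergence theorem of Foulds et al. [7], which builds on online EM [5] and the stability theory of Andrieu et al. [1]. Later analyses of stochastic EM with applications to topic models, including Chen et al. [6] and Karimi et al. [10], obtain convergence rates. Their M-steps normalize the topics exactly, so the totals cannot lag.

Section 4 connects our question to step-size ratios for gradient descent–ascent. Lin et al. [13] prove convergence for nonconvex, strongly concave problems with a ratio quadratic in the condition number. Li et al. [12] show that a linear ratio is necessary and sufficient for local convergence. Ha [8] uses limit cycles to show that a quadratic ratio is necessary under a Polyak–Łojasiewicz assumption. All of these thresholds depend on conditioning. Condition (5) is global and has an exact constant, which is the same for all corpora, priors and numbers of topics.

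Stale totals have also been studied for parallel Gibbs sampling. Ihler and Newman [9] bound the error they introduce into individual sampling steps, and Zheng et al. [18] find the error negligible in experiments. Our results concern a different algorithm and a lag on the time scale of learning itself, so they do not contradict those findings.

Two proof ideas are borrowed. Correcting an objective with one "storage" term per subsystem comes from the theory of dissipative systems [17]. Proving escape through a null set of initial states follows Lee et al. [11] and Panageas et al. [15]. The noise-based theorem of Pemantle [16] does not suffice here, since sampling noise never separates identical topics.

## 8 Conclusions

For independent tokens and asymptotically proportional step sizes, we have found the exact limit on how slowly SCVB0 can update its topic totals while converging on every corpus. The limit is the sum of the document and word memories. Beyond it, there are corpora on which a randomly initialized run almost surely fails to converge, even when the MAP objective has only one stationary point.

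Several questions remain. We have not treated step-size ratios that oscillate or tend to zero or infinity, or schedules that process one document at a time. Theorem 5.1 gives convergence to a set, and does not address convergence to a single point when stationary points are not isolated. Finally, the constant in Theorem 6.2 can be small for nearly disjoint topics, and it would be useful to measure the actual threshold on real text.

## Appendix A: Derivation of the Lower Bounds

### A.1 Proof of Lemma 6.3

Let $P=\theta\phi^\top$ and $x^*=x^*(\theta,\phi)=(A,B,Z)$. Put $m_{jwk}=P_{jw}\gamma_{jwk}(x^*)=\theta_{jk}\phi_{wk}$, and let $\Xi$ be the space of arrays with $\sum_k\xi_{jwk}=0$ for all $j,w$.

Consider a perturbation $v=(v^A,v^B,v^Z)$ of the state. By (2), the first-order change in $P_{jw}\gamma_{jwk}$ is the unique $\xi\in\Xi$ for which

$$
\frac{\xi_{jwk}}{m_{jwk}}-\frac{v^A_{jk}}{A_{jk}}-\frac{v^B_{wk}}{B_{wk}}+\frac{v^Z_k}{Z_k}\quad\text{is independent of }k.\tag{7}
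$$

The Jacobian sends $v$ to $\big(a(\xi_{j\cdot k}-v^A_{jk}),\ b(\xi_{\cdot wk}-v^B_{wk}),\ \xi_{\cdot\cdot k}-v^Z_k\big)$.

For $s>0$, define a quadratic form on $\Xi$ by

$$
Q_s(\xi)=\sum_{jwk}\frac{\xi_{jwk}^2}{m_{jwk}}-\frac a{a+s}\sum_{jk}\frac{\xi_{j\cdot k}^2}{A_{jk}}-\frac b{b+s}\sum_{wk}\frac{\xi_{\cdot wk}^2}{B_{wk}}+\frac1{1+s}\sum_k\frac{\xi_{\cdot\cdot k}^2}{Z_k}.
$$

Suppose that $\xi\ne0$ lies in the kernel of the associated bilinear form. This means that (7) holds with

$$
v^A_{jk}=\frac{a\,\xi_{j\cdot k}}{a+s},\qquad v^B_{wk}=\frac{b\,\xi_{\cdot wk}}{b+s},\qquad v^Z_k=\frac{\xi_{\cdot\cdot k}}{1+s}.
$$

Then $v\neq0$, by uniqueness in (7), and the Jacobian sends $v$ to $sv$.

The form $Q_s$ is positive definite for large $s$, and its least eigenvalue is continuous in $s$. It therefore suffices to find one $s>0$ at which it takes a negative value. Take $\xi_{jw1}=-\xi_{jw2}=\theta_{j2}\phi_{w1}$, with all other entries zero. The four sums in $Q_s$ are then $q_A+q_B-q_Z$, $q_A$, $q_B$ and $q_Z$, in that order. Hence

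$$
Q_s(\xi)=s\Big(\frac{q_A}{a+s}+\frac{q_B}{b+s}-\frac{q_Z}{1+s}\Big),
$$

which is negative for small $s>0$. ∎

### A.2 Proof of Lemma 6.4

Put $y_t=x_t/\ell$, and write the algorithm as $y_{t+1}=y_t+\rho_tf_t(y_t,\omega_t)$, where $\omega_t$ is the sampled pair $(j,w)$. The responsibilities are homogeneous of degree zero, and $C_j/\ell=1$, $C/\ell=D$. So the derivative of $f_t(\cdot,\omega)$ converges locally uniformly to a continuous matrix function $M_\omega(y)$ that depends on neither $n$ nor $\ell$. The matrices $M_t=M_{\omega_t}(x^*)$ are independent, with mean $\bar M=M(n/\ell,x^*)$. Write $M=M(P,x^*)$.

*An expanding cone.* Split the state space into $M$-invariant subspaces $\mathcal E^+\oplus\mathcal E^-$, where $\mathcal E^+\neq\{0\}$ corresponds to the eigenvalues with positive real part. Choose $1<\beta_-<\beta_+$ and norms such that $|e^Mv|\ge\beta_+|v|$ on $\mathcal E^+$ and $|e^Mv|\le\beta_-|v|$ on $\mathcal E^-$. Use $|v|=\max(|v^+|,|v^-|)$ and the induced matrix norm, and put $\varepsilon=(\beta_+-\beta_-)/2$. Every matrix within $\varepsilon$ of $e^M$ preserves the cone $\{|v^+|\ge|v^-|\}$, and stretches its vectors by at least $\beta_+-\varepsilon>1$.

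*Averaging.* Cut time into consecutive blocks, ending each when its sum of $\rho_t$ first reaches 1. These sums are at most 2 and tend to 1. By the maximal Azuma–Hoeffding inequality, the probability that some partial sum of $\rho_t(M_t-\bar M)$ in a block has norm above $u$ is at most $c_1\exp(-c_2u^2/\max\rho_t)$. Here $c_1,c_2>0$ are constants, and the maximum is over the block. By (3) and Borel–Cantelli, the largest such partial sum tends to zero almost surely. Fix a token sequence for which it does.

Within a block, the partial products $Y_t$ of the matrices $I+\rho_tM_t$ are bounded and have increments $O(\rho_t)$. Summation by parts shows that the partial sums of $\rho_t(M_t-\bar M)Y_t$ also tend to zero. By the discrete Gronwall inequality, the block product differs by $o(1)$ from $\prod(I+\rho_t\bar M)$, and hence converges to $e^{\bar M}$.

Let $m=\max_\omega|M_\omega(x^*)|$. Perturbing each $M_t$ by at most $\varepsilon'\le1$ changes a block product by at most $2e^{2(m+1)}\varepsilon'$. Choose $\varepsilon'$ to make this at most $\varepsilon/3$. Then choose $\delta$ so that:

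- the closed $\delta$-ball $U$ around $x^*$ lies in the positive orthant;
- $|M_\omega(y)-M_\omega(x^*)|\le\varepsilon'/2$ on $U$ for all $\omega$;
- $|e^{\bar M}-e^M|\le\varepsilon/3$ whenever $\|n/\ell-P\|\le\delta$.

These choices depend only on $P,x^*,a,b$.

*Trapped states form a null set.* Consider two runs that use the fixed tokens and remain in $U$ from the start $T$ of a sufficiently late block. Integrate the derivative of each update along the segment joining the runs. This shows that, over each subsequent block, their difference is multiplied by a matrix within $\varepsilon$ of $e^M$. A nonzero difference in $\mathcal E^+$ at time $T$ would then grow without bound, which is impossible in $U$. So the closed set of states at time $T$ whose runs remain in $U$ meets each translate of $\mathcal E^+$ at most once. By Fubini's theorem it is null.

*Pulling back.* Each update is a rational map of the positive orthant to itself. At $sy$ with $s\to\infty$, the derivative of $\gamma$ tends to zero. The Jacobian of the update thus tends to a diagonal matrix whose entries are 1, or 1 minus a step size. Its determinant is therefore not identically zero, and so is nonzero almost everywhere. By the inverse function theorem, preimages of null sets are null.

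Taking the union over $T$, the initial states whose runs eventually remain in $U$ form a null set. This holds for almost every token sequence, and the initial state is independent of the tokens and has a density. ∎

### A.3 Proof of Lemma 6.5

Pass to a subsequence along which the parameters $(\theta^{(i)},\phi^{(i)})$ converge to $(\theta,\phi)$ in the closed simplices.

*Part 1.* The first equation in (1) gives $\sum_wn_{jw}\phi^{(i)}_{wk}/p^{(i)}_{jw}\le\ell+K\alpha$. Multiply by $Z_k$ and sum over $k$. Since $\sum_kB_{wk}=n_{\cdot w}+K\eta$ and $\sum_kZ_k=C+KW\eta$ on $\mathcal S$, we obtain

$$
\sum_w\frac{n_{jw}}{\ell+K\alpha}\cdot\frac{n_{\cdot w}+K\eta}{C+KW\eta}\cdot\frac1{p^{(i)}_{jw}}\le1 .
$$

In the limit, $\sum_w1/p_{jw}\le W^2$. Since $\sum_wp_{jw}=1$, this forces $p_{jw}=1/W$.

Regard $\theta_j$ and $\phi_w$ as vectors in $\mathbb R^K$. For any $K\times K$ matrix $E$ with $\mathbf 1^\top E=0$, the direction $(E\theta_j,-E^\top\phi_w)$ respects the normalizations and leaves $p$ unchanged to first order. Every stationary point therefore satisfies

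$$
\alpha\sum_{jk}\frac{(E\theta_j)_k}{\theta_{jk}}+\eta\sum_{wk}\frac{(-E^\top\phi_w)_k}{\phi_{wk}}=0.\tag{8}
$$

Let $\pi$ be the mean of the limiting vectors $\theta_j$, and put $d=\mathbf 1/K-\pi$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\theta_j-\pi$. Then $\Pi\mathbf 1=0$, and $\Pi\phi_w=0$ because $p$ is constant. The following matrices satisfy $\mathbf 1^\top E=0$ and act on the limiting parameters as shown.

| $E$ | $E\theta_j$ | $-E^\top\phi_w$ |
|---|---|---|
| $E_1=-\Pi(I-\pi\mathbf 1^\top)$ | $\pi-\theta_j$ | $0$ |
| $E_2=(I-\Pi)(I-\pi\mathbf 1^\top)$ | $0$ | $\mathbf 1/W-\phi_w$ |
| $E_3=d\,\mathbf 1^\top$ | $d$ | $-(d^\top\phi_w)\mathbf 1$ |

Apply (8) along the sequence with $E=E_1+E_2+\varepsilon E_3$, for a small fixed $\varepsilon>0$. A term whose denominator tends to zero has a numerator tending to $(1-\varepsilon)\pi_k+\varepsilon/K$ or to $1/W-\varepsilon d^\top\phi_w$. Both are positive, so such a term tends to $+\infty$. All other terms converge. Hence no denominator tends to zero, and (8) holds at the limit.

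We now apply the arithmetic–harmonic mean inequality three times.

- With $E_1$, (8) gives $\sum_{jk}(\pi_k/\theta_{jk}-1)=0$, so every $\theta_j$ equals $\pi$.
- With $E_2$, it gives $\sum_{wk}(1/(W\phi_{wk})-1)=0$, so $\phi\equiv1/W$ and $d^\top\phi_w=0$.
- With $E_3$, it then gives $\sum_k(1/(K\pi_k)-1)=0$, so $\pi\equiv1/K$.

*Part 2.* Every term of $\Gamma$ is nonpositive, so $\mathcal K$ is compact and bounded away from zero. Comparing a global maximizer with $(\theta^*,\phi^*)$ gives

$$
\sum_{jw}\frac{n_{jw}}\ell\log p^{(i)}_{jw}\ge\sum_{jw}\frac{n_{jw}}\ell\log P_{jw}-O(1/\ell).
$$

In the limit, Gibbs' inequality yields $\theta\phi^\top=P$. Since $P$ has rank $K$, there is an invertible matrix $T$ with $\theta^*=\theta T$ and $\phi^*=\phi T^{-\top}$. The row sums of $\theta$ and $\theta^*$ give $T\mathbf 1=\mathbf 1$.

The parameters $(\theta^{(i)}T,\phi^{(i)}T^{-\top})$ are therefore normalized. They converge to $(\theta^*,\phi^*)$, so they are eventually positive, and they have the same likelihood as $(\theta^{(i)},\phi^{(i)})$. By maximality, their value of $\Gamma$ is at most $\Gamma(\theta^{(i)},\phi^{(i)})$. Taking limits shows that $(\theta,\phi)\in\mathcal K$. ∎

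## Appendix B: Lyapunov Function

Write $J(u,v)=(u-v)\log(u/v)\ge0$. The main step compares two running averages of the same signal that have different memories.

**Lemma B.1.** *Let $a>0$ and $\lambda=\max(0,1-1/a)$. There is a smooth function $V_a$ on an open subset of $(0,\infty)^2$, vanishing on the diagonal, with the following property. Let $G,X,H$ be continuous functions on $\mathbb R$, bounded above and away from zero, such that*

$$
\dot X=a(G-X),\qquad \dot H=G-H .
$$

*Then $(X,H)$ stays in the domain of $V_a$, and*

$$
\frac d{dt}V_a(X,H)+\dot H\log\frac XH\le\lambda J(G,H).\tag{9}
$$

*Proof.* If $a=1$, then $X-H$ is a bounded solution of $\dot u=-u$ on $\mathbb R$. So $X=H$, and $V_1=0$ works.

Otherwise put $R=(aH-X)/(a-1)$, and let the domain be $\{R>0\}$. Direct calculation gives $\dot R=X-R$. Since $R$ is bounded, $R(t)=\int_0^\infty e^{-s}X(t-s)\,ds>0$.

*Case $a<1$.* Here $X=aH+(1-a)R$. Take

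$$
V_a=h(H)+\frac{1-a}a\,h(R)-\frac1a\,h(X).
$$

Using $h'=\log$, we find

$$
\dot V_a+\dot H\log\frac XH=-\frac{1-a}a\,\dot R\log\frac XR=-\frac{1-a}a\,J(X,R)\le0 .
$$

*Case $a>1$.* Here $H=(1-\lambda)X+\lambda R$. Take

$$
V_a=H\big[\log H-(1-\lambda)\log X-\lambda\log R\big].
$$

Put $g=G/H$ and $y=X/R$. The bracket equals $\lambda\log y-\log(X/H)$. We also have $\dot H/H=g-1$, $\dot R/R=y-1$, and

$$
(1-\lambda)\dot X=\dot H-\lambda\dot R=(g-y)H+(1-\lambda)(y-1)X .
$$

The derivative of the bracket is therefore $(g-y)(1-H/X)$, which equals $\lambda(g-y)(1-1/y)$. Since $J(G,H)=\dot H\log g$, the right side of (9) minus the left side is

$$
\lambda H\Big[(g-1)\log\frac gy-(g-y)\Big(1-\frac1y\Big)\Big].
$$

The function $g\mapsto(g-1)\log(g/y)$ has second derivative $1/g+1/g^2>0$, and the subtracted term is its tangent at $g=y$. So this expression is nonnegative. ∎

We return to the limit set $\Omega$ of Section 5 and follow a trajectory in it. Abbreviate $H^A=\hat A(\zeta)$ and $H^B=\hat B(\zeta)$. Then

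$$
\dot H^A=\hat A(\gamma)-H^A,\qquad \dot H^B=\hat B(\gamma)-H^B .
$$

Lemma B.1 thus applies to each pair $(A_{jk},H^A_{jk})$ with $\lambda_j=\max(0,1-1/a_j)$, and to each pair $(B_{wk},H^B_{wk})$ with $\lambda'_w=\max(0,1-1/b_w)$. Condition (5) says precisely that $\lambda_j+\lambda'_w\le1$ whenever $n_{jw}>0$. Define

$$
\Lambda=\Psi(\zeta)-\sum_{jk}V_{a_j}(A_{jk},H^A_{jk})-\sum_{wk}V_{b_w}(B_{wk},H^B_{wk}).
$$

This function is continuous on $\Omega$, and it equals $\Psi$ at equilibria.

The difference $Z-\hat Z(\zeta)$ is a bounded solution of $\dot u=-u$, so it vanishes. This is the reason for giving $\zeta$ the memory of the totals. Write $J_{jwk}=n_{jw}J(\gamma_{jwk},\zeta_{jwk})$. Combining (2), (6) and $\sum_k\dot\zeta_{jwk}=0$ gives

$$
\dot\Psi=\sum_{jwk}J_{jwk}-\sum_{jk}\dot H^A_{jk}\log\frac{A_{jk}}{H^A_{jk}}-\sum_{wk}\dot H^B_{wk}\log\frac{B_{wk}}{H^B_{wk}} .
$$

Applying (9) and regrouping, we obtain

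$$
\begin{aligned}
\dot\Lambda\ \ge\ &\sum_{jwk}(1-\lambda_j-\lambda'_w)J_{jwk}
+\sum_{jk}\lambda_j\Big[J_{j\cdot k}-J\big(\hat A_{jk}(\gamma),\hat A_{jk}(\zeta)\big)\Big]\\
&+\sum_{wk}\lambda'_w\Big[J_{\cdot wk}-J\big(\hat B_{wk}(\gamma),\hat B_{wk}(\zeta)\big)\Big].
\end{aligned}
$$

The function $J$ is jointly convex and homogeneous of degree one, hence subadditive. Moreover, $J(u+c,v+c)<J(u,v)$ when $c>0$ and $u\ne v$. Because $\alpha,\eta>0$, each square bracket is nonnegative, and it is positive unless its first term is zero.

For each pair with $n_{jw}>0$, the weights $1-\lambda_j-\lambda'_w$, $\lambda_j$ and $\lambda'_w$ are nonnegative and sum to one. It follows that $\dot\Lambda\ge0$, with strict inequality whenever $\gamma\ne\zeta$.

Finally, suppose that $\Lambda$ is constant on a time interval. Then $\dot\zeta=0$ on that interval. The trajectory is real analytic, so $\zeta$ is constant and $\gamma=\zeta$ at all times. Each equation in (4) then has a constant target, and its only solution that is bounded on $\mathbb R$ is that constant. The trajectory is therefore an equilibrium. Hence $\Lambda$ increases strictly along every nonconstant trajectory in $\Omega$, which completes the proof of Theorem 5.1. ∎
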